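\documentclass[a4paper]{amsart}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb}

\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}
\newtheorem{claim}[thm]{Claim}
\newtheorem{problem}{\bf Problem}
\numberwithin{equation}{section}

\newcommand{\alg}[1]{\mathbf{#1}}
\newcommand{\me}{\mathbf{m}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\Maj}{Maj}
\DeclareMathOperator{\pw}{pw}
\DeclareMathOperator{\Var}{Var}

\title{Sharp Arrow type bounds for fair rules over finite median algebras}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We determine how nearly an aggregation rule can preserve medians when the power of every voter tends to zero. Ballots are drawn independently from a fixed distribution on a finite median algebra, and outcomes lie in another finite median algebra. We find the least asymptotic relative error and show that only rules built from scoring decisions attain it. All optimal rules reduce asymptotically to one such decision if and only if the outcomes form a tree. For balanced decisions and medians of three profiles, the least limiting probability of failure is $11/48$ on two equally likely ballots, and it exceeds $1/5$ on every tree of ballots.
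\end{abstract}

\maketitle

\section{Introduction}\label{sec:intro}

Medians are a standard means of consensus in ordered sets, graphs and metric spaces (see, e.g., \cite{BH,BM,vdV}). Up to isomorphism, a \emph{median algebra} $\alg{A}=\langle A,\me\rangle$ is a subset of a Boolean cube that is closed under the componentwise majority $\me$ of three elements. Chains, distributive lattices and trees are the basic examples.

A mapping $f\colon A_1\times\cdots\times A_n\to B$ can be read as a rule that turns a profile of $n$ ballots into an outcome. It is a \emph{median-homomorphism} if
\begin{equation}\label{eq:hom}
f(\me(x,y,z))=\me(f(x),f(y),f(z))
\end{equation}
for all profiles $x,y,z$. Couceiro, Foldes and Meletiou showed that this requirement leads to an impossibility theorem in the manner of Arrow \cite{Arrow}.

\begin{thm}[\cite{CFM}]\label{thm:CFM}
A median algebra $\alg{B}$ is a tree if and only if every median-homomorphism from a finite product of median algebras to $\alg{B}$ depends on at most one argument.
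\end{thm}

So a rule into a tree that listens to many voters must violate \eqref{eq:hom}. The theorem does not say how often, nor which rules do best. For Arrow's theorem on three candidates, the corresponding question was raised by Kalai \cite{Kalai} and settled by Mossel, O'Donnell and Oleszkiewicz \cite{MOO}: under uniform ballots, majority asymptotically minimizes the probability of a cycle among neutral rules with small influences.

For medians the question arises already when ballots and outcomes are bits. If $f$ is the majority rule, then a violation of \eqref{eq:hom} is the weak form of Ostrogorski's paradox: the party that wins the election loses on most issues \cite{GM,RD}. Boolean functions that satisfy such identities with probability close to $1$ are described in \cite{AF,CFMMS}. The result closest to our question is due to Chase, Filmus, Minzer, Mossel and Saurabh.

\begin{thm}[\cite{CFMMS}]\label{thm:CFMMS}
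Let $g\colon\{0,1\}^k\to\{0,1\}$ have at least two essential arguments. There is $s_g<1$ with the following property. For each $\varepsilon>0$ there is $\delta>0$ such that every Boolean function that commutes with $g$ on a uniformly random matrix with probability at least $s_g+\varepsilon$ has a Fourier coefficient of absolute value at least $\delta$ (in $\pm1$ notation).
\end{thm}

The best value of $s_g$ is $1/2$ for parity, and it was shown in \cite{CFMMS} to be about $0.815$ for binary conjunction. We know of no earlier determination of it for majority.

In this paper we answer the question over finite median algebras, for medians of any odd number $k\geq3$ of profiles. We assume that all ballots are independent and that their nonzero probabilities are bounded below, and we let the largest power of a voter tend to $0$. The answer depends on the ballots through a single number $\rho$, the maximal correlation between one ballot and the median of $k$ ballots. For a Gaussian probability $\kappa(\rho)$, we show that the expected distance between the two sides of \eqref{eq:hom} is at least $2\kappa(\rho)-o(1)$ times the error of the best constant guess of the right-hand side. This holds uniformly in $\alg{B}$. In particular, a balanced two-valued rule fails with probability at least $\kappa(\rho)-o(1)$. When all voters have the same fixed distribution, anonymous rules attain the bound, and we describe the rules that do so. One consequence is that $s_g=37/48$ for the majority of three bits.

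The lower bound uses the method of Mossel and Neeman \cite{MN}, in the inductive form given to it by De, Mossel and Neeman \cite{DMN}. Gaussian inequalities for intersections of several events are known \cite{Neeman}, and they give the value for conjunction. They do not apply directly here, because the majority polynomial $ab+bc+ca-2abc$ has a negative term. We use instead the independence of the $k$ profiles, which removes the derivatives of uncertain sign. The same independence identifies the optimal rules.

The paper is organized as follows. Section~\ref{sec:prelim} fixes the model and recalls the tools. In Section~\ref{sec:trees} we bound $\rho$ for trees when $k=3$. The lower bound and its sharpness (Theorems~\ref{thm:main} and~\ref{thm:sharp}) are proved in Section~\ref{sec:fair}. Section~\ref{sec:opt} describes the optimal rules and gives a counterpart of Theorem~\ref{thm:CFM} in which a scoring decision takes the place of the dictator. In Section~\ref{sec:final} we evaluate the constants and state what remains open.

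\section{Preliminary results}\label{sec:prelim}

Throughout, median algebras are finite, $k\geq 3$ is a fixed odd integer, and $[n]=\{1,\ldots,n\}$.

A \emph{halfspace} of $\alg{A}$ is a nonempty proper subset $H$ whose indicator $\one_H$ is a median-homomorphism to $\{0,1\}$. The pair $\{H,A\setminus H\}$ is a \emph{wall}. We use the following standard facts \cite{BH,vdV}. Distinct elements are separated by a wall, and pairwise intersecting halfspaces have a common element (the Helly property). Hence any $x^1,\ldots,x^k\in A$ have a \emph{median} $\me(x^1,\ldots,x^k)$, the unique element that lies in every halfspace containing most of the $x^j$. It is preserved by median-homomorphisms, so it is computed componentwise in products. In a tree, any two walls have a pair of disjoint sides. A median algebra that is not a tree has a subalgebra isomorphic to $\{0,1\}^2$.

We give each wall a positive length, and we let $d(a,b)$ be the total length of the walls that separate $a$ from $b$. With unit lengths this is the distance in the covering graph.

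A \emph{ballot space} $(\alg{A},\mu)$ is a median algebra with a probability distribution that is not a point mass. It is \emph{$\lambda$-bounded} if all nonzero values of $\mu$ are at least $\lambda$. Let $X^1,\ldots,X^k$ be independent with law $\mu$, let $M$ be their median, and let $\nu$ be the law of $M$. The nonzero values of $\nu$ are then at least $\lambda^k$. We write $L_0(\mu)$ for the space of real functions of mean zero on the support of $\mu$, and $\|\cdot\|$ for $L^2$ norms. Define
\[
T\colon L_0(\mu)\to L_0(\nu),\qquad T\varphi(a)=\E[\varphi(X^1)\mid M=a].
\]
The norm of $T$ is the \emph{median correlation} $\rho(\alg{A},\mu)$. It is the largest correlation between a function of $X^1$ and a function of $M$. We call $\varphi\in L_0(\mu)$ a \emph{principal score} if $\|T\varphi\|=\rho(\alg{A},\mu)\|\varphi\|$. The principal scores form the top eigenspace of $T^*T$.

\begin{lemma}\label{lem:corr}
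Let $(\alg{A},\mu)$ be a $\lambda$-bounded ballot space, let $\varphi\in L_0(\mu)$ and $\psi\in L_0(\nu)$. Then
\begin{itemize}
\item[$(i)$] $0<\rho(\alg{A},\mu)<1/\sqrt{k}$;
\item[$(ii)$] $\|\E[\varphi(X^1)\mid M,X^2,\ldots,X^k]\|^2\leq(1-\lambda^{k-1})\|\varphi\|^2$;
\item[$(iii)$] $\|\E[\psi(M)\mid X^1,\ldots,X^l]\|^2\leq(l/k)\|\psi\|^2$ for $l\in[k]$.
\end{itemize}
\end{lemma}

Before the proof, recall that a function $h$ of independent variables has an orthogonal (Hoeffding) decomposition $h=\sum_S h_S$, where $h_S$ depends only on the variables in $S$ and has mean zero in each of them \cite[Chapter~8]{OD}.

\begin{proof}
$(i)$: If $0<\mu(H)<1$, then $\one_H(X^1)$ and $\one_H(M)$ are positively correlated. By symmetry, $kT\varphi(M)=\E[\sum_j\varphi(X^j)\mid M]$, so $k\|T\varphi\|\leq\sqrt{k}\|\varphi\|$. Equality requires $\sum_j\varphi(X^j)$ to be a function of $M$. Since $\me(b,a,\ldots,a)=a$ for all $b$, this forces $\varphi=0$.

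$(ii)$: The event $X^2=\cdots=X^k$ is independent of $X^1$ and has probability at least $\lambda^{k-1}$. On this event $M=X^2$, so the conditional expectation vanishes. Apply Jensen's inequality on its complement.

$(iii)$: Decompose $\psi(M)$ as a function of $X^1,\ldots,X^k$. The norm of the component at $S$ depends only on $|S|$, conditioning keeps the components with $S\subseteq[l]$, and $\binom{l}{s}\leq\frac lk\binom ks$ for $s\geq1$.
\end{proof}

For $0\leq\sigma\leq1$ put $U_\sigma h=\sum_S\sigma^{|S|}h_S$. This is an averaging operator, so it preserves the mean and the range $[0,1]$. We need two known results about it.

\begin{prop}[{\cite[Chapter~10]{OD}}]\label{prop:hyper}
For all $\lambda>0$ and $\sigma<1$ there is $q\in(2,3]$ such that
\[
\|U_\sigma h\|_q\leq\|h\|_2\quad\text{and}\quad\|U_\sigma h\|_2\leq\|h\|_{q/(q-1)}
\]
on every product of finite probability spaces whose atoms have mass at least $\lambda$.
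\end{prop}

\begin{prop}[{\cite[Section~2]{Mossel}}]\label{prop:tensor}
Let $(Y_i,Z_i)$, $i\in[n]$, be independent pairs of finitely valued random variables. Suppose that $\|\E[\varphi(Y_i)\mid Z_i]\|\leq r\|\varphi(Y_i)\|$ whenever $\E\varphi(Y_i)=0$. Then $\|\E[h(Y)\mid Z]\|\leq\|U_rh\|$ for every $h$.
\end{prop}

Now let voter $i\in[n]$ have the ballot space $(\alg{A}_i,\mu_i)$. In this setting $X^1,\ldots,X^k$ denote independent \emph{profiles} with law $\mu_1\otimes\cdots\otimes\mu_n$, and $M=(M_1,\ldots,M_n)$ is their median. A \emph{rule} is a mapping $f$ from profiles to a median algebra $\alg{B}$, and a \emph{decision} is a rule with $B=\{0,1\}$. We compare $f(M)$ with
\[
F=\me(f(X^1),\ldots,f(X^k)).
\]
The \emph{power} of voter $i$ over a decision $h$ is
\[
\pw_i(h)=\sum_{S\ni i}\|h_S\|^2/|S|.
\]
It is the Shapley value of $i$ in the game that assigns to a coalition the variance of $h(X^1)$ explained by its ballots \cite{Owen}, and it is at most the usual influence $\sum_{S\ni i}\|h_S\|^2$. A rule $f$ is \emph{$\tau$-fair} if $\pw_i(\one_H\circ f)\leq\tau$ for all $i$ and all halfspaces $H$ of $\alg{B}$. The powers sum to $\Var h\leq1/4$. So, if all voters have the same ballot space, every rule that is invariant under a transitive group of permutations of the voters is $\frac1{4n}$-fair. This includes all anonymous rules.

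We end with the Gaussian model. Let $0<\rho<1/\sqrt k$, and let $W,G_1,\ldots,G_k$ be jointly normal standard variables such that the $G_j$ are independent and $\E[WG_j]=\rho$. Let $V$ be the median of $G_1,\ldots,G_k$, and set
\[
\kappa=\kappa(\rho)=\Pb(VW<0).
\]
Let $\Phi$ be the standard normal distribution function. For $\alpha\in[0,1]$ and $s=\Phi^{-1}(\alpha)$ put
\[
t(\alpha)=\Pb(V\leq s),\qquad e(\alpha)=\Pb\big(\{V\leq s\}\,\triangle\,\{\rho W\leq s\}\big).
\]
Both functions are continuous, and $e(1/2)=\kappa$. Note that $\Pb(F\in H)=t(\alpha)$ whenever $\Pb(f(X^1)\in H)=\alpha$.

\begin{lemma}\label{lem:gauss}
We have $0<\kappa<1/2$. Moreover,
\begin{itemize}
\item[$(i)$] $\Pb(\{V\leq s\}\,\triangle\,\{W\leq u\})\geq e(\alpha)$ for all $u\in[-\infty,\infty]$;
\item[$(ii)$] $e(\alpha)>2\kappa\,t(\alpha)$ for $0<\alpha<1/2$.
\end{itemize}
\end{lemma}

\begin{proof}
The vector $(G_j-\rho W)_j$ is independent of $W$, and it is nondegenerate because $k\rho^2<1$. So its median $V-\rho W$ is independent of $W$, symmetric, atomless and of full support. Put $Q(y)=\Pb(V-\rho W>y)$, so that $0<Q(y)<1/2$ for $y>0$. Then $\kappa=\E Q(\rho|W|)\in(0,1/2)$. Given $W$, the event $V\leq s$ has probability at least $1/2$ exactly when $\rho W\leq s$, which gives $(i)$.

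Let $p$ be the density of $\rho W$. Then
\begin{align*}
e(\alpha)&=\int_0^\infty Q(y)\big(p(s+y)+p(s-y)\big)\,dy,\\
t(\alpha)-e(\alpha)&=\int_0^\infty(1-2Q(y))\,p(s-y)\,dy .
\end{align*}
We have $p(s\pm y)=\omega\,p(y)\exp(\mp sy/\rho^2)$ with $\omega=\exp(-s^2/2\rho^2)$. For $s<0$, comparison with $s=0$ gives $e(\alpha)>\omega\kappa$ and $t(\alpha)-e(\alpha)\leq\omega(1/2-\kappa)$. Assertion $(ii)$ follows.
\end{proof}

\section{Trees as ballot spaces}\label{sec:trees}

In this section $k=3$. We begin with three examples.

\begin{rem}\label{rem:examples}
(a) Let $A=\{0,1\}$ and $v=\mu(0)\mu(1)$. The variances of $X^1$ and $M$ are $v$ and $v^2(3+4v)$, and their covariance is $2v^2$. Hence $\rho^2=4v/(3+4v)\leq1/4$, with equality for the uniform distribution.

(b) For the uniform distribution on $[0,1]$ we have $\E[X^1\mid M]=\frac23M+\frac16$ and $\Var M=\frac1{20}$. So on long uniformly distributed chains the correlation of $X^1$ and $M$ tends to $2/\sqrt{15}>1/2$.

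(c) Let $l$ be even, and let $A$ be the cube whose coordinates are the sets $S\subseteq[l]$. Let $\mu$ be uniform on $a_1,\ldots,a_l$, where $a_i(S)=\one_S(i)$. The minimal sets $S$ with $M(S)=1$ show whether the three ballots are distinct and, if they are, which three occurred. So every $\varphi\in L_0(\mu)$ with values $\pm1$ has $\|3T\varphi\|^2\geq3-27/l$. Thus $\rho\to1/\sqrt3$ as $l\to\infty$.
\end{rem}

Trees stay away from the bound $\rho^2<1/3$, whatever their size and distribution.

\begin{thm}\label{thm:tree}
If $k=3$ and $\alg{A}$ is a tree, then $\rho(\alg{A},\mu)^2\leq7/25$.
\end{thm}

\begin{proof}
Restrict $\alg{A}$ to the subtree spanned by the support of $\mu$, and move each positive mass to a new pendant leaf. Then split the vertices of degree greater than $3$ and suppress those of degree $2$. The new ballot space maps to the old one by a measure-preserving median-homomorphism, so its median correlation is at least as large. We may therefore assume that inner vertices have degree $3$ and that the support of $\mu$ is the set of leaves.

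Let $\varphi\in L_0(\mu)$. The \emph{branches} at a vertex are the components left by its removal. To a branch $H$ we attach $\alpha=\mu(H)$, $y=\E[\varphi\one_H]$ and the \emph{charge} $w(\alpha)y^2$, where
\[
w(\alpha)=\frac{(1-2\alpha)^3}{\alpha(1-\alpha)}.
\]
Each halfspace is a branch at exactly one vertex, and complementary halfspaces have opposite charges. So the charges sum to $0$, and it suffices to prove that
\begin{equation}\label{eq:vertex}
\nu(v)\,T\varphi(v)^2\leq\tfrac7{25}\big(\mu(v)\varphi(v)^2+\text{total charge of the branches at }v\big)
\end{equation}
for every vertex $v$.

Suppose that $v$ is a leaf of mass $\alpha$, and put $y=\alpha\varphi(v)$ and $b=1-\alpha$. Then $\nu(v)=\alpha^2(1+2b)$ and $\nu(v)T\varphi(v)=2\alpha by$. So \eqref{eq:vertex} follows from
\[
\frac{4b^2}{1+2b}\leq\frac7{25}\Big(\frac1\alpha-w(\alpha)\Big)=\frac7{25}\cdot\frac{1-4b+8b^2}{b}.
\]
This is equivalent to $12b^3+7\geq14b$, which holds because $12b^3+\frac72+\frac72\geq3\sqrt[3]{147}\,b$.

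If $v$ is an inner vertex, then $M=v$ means that the ballots lie in the three different branches at $v$. So \eqref{eq:vertex} is the following claim.

\begin{claim}
Let $\alpha_1,\alpha_2,\alpha_3>0$ have sum $1$, and let $y_1+y_2+y_3=0$. Then
\[
\frac23\,\alpha_1\alpha_2\alpha_3\Big(\sum_j\frac{y_j}{\alpha_j}\Big)^2\leq\frac7{25}\sum_jw(\alpha_j)y_j^2 .
\]
\end{claim}

Write $w_j=w(\alpha_j)$ and $s_j=1-2\alpha_j\in(-1,1)$, so that $s_1+s_2+s_3=1$. With cyclic sums, put
\[
R=\sum(1-s_1^2)s_2^3s_3^3,\qquad P=\sum s_1^3(1-s_1)(1+s_2)(1+s_3)(s_2-s_3)^2 .
\]
In the variables $y_1,y_2$, the form $\sum_jw_jy_j^2$ has determinant
\[
\sum w_1w_2=16R\Big/\prod_j(1-s_j^2).
\]
Its diagonal entry $w_1+w_3=w(\alpha_1)-w(1-\alpha_3)$ is positive, since $w$ is decreasing. So the form is positive definite if $R>0$. In that case the largest ratio of $\alpha_1\alpha_2\alpha_3(\sum_jy_j/\alpha_j)^2$ to it is
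\[
\alpha_1\alpha_2\alpha_3\,\frac{\sum w_1(\alpha_2^{-1}-\alpha_3^{-1})^2}{\sum w_1w_2}=\frac{P}{8R}.
\]
We must therefore show that $R>0$ and $25P\leq84R$.

Let $q=\sum s_1s_2$, $r=s_1s_2s_3$ and $p=q(q+r)$. With $s=s_1$, the first term of $P$ equals $s(1-s)(2s-s^2+r)(s(1-s)^2-4r)$. Newton's identities give
\begin{align*}
R&=q^3-3qr+3r^2-qr^2=(q-r)(p-3r),\\
P&=3q^3-10qr+10r^2-3qr^2=(q-r)(3p-10r).
\end{align*}
As $q-r=\prod_j(1-s_j)>0$, what we need is $p>3r$ and $9p\geq2r$.

At most one $s_j$ is nonpositive. If $r\geq0$, then $q>0$ and $q^2\geq3r$, and both inequalities follow. If $r<0$ and $q\leq0$, then $p\geq0$, and they follow again. Finally, let $r<0<q$, say $s_3=-z<0$. Then $z(1+z)<s_1s_2\leq(1+z)^2/4$, whence $|r|<z<1/3$. Thus $p\geq-r^2/4\geq r/12$, which suffices. This proves the claim and the theorem.
\end{proof}

\section{Median preservation by fair rules}\label{sec:fair}

Fix $\lambda>0$ and $0<\rho<1/\sqrt k$. We call a ballot space \emph{admissible} if it is $\lambda$-bounded and its median correlation is at most $\rho$.

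Let $\Maj\colon[0,1]^k\to[0,1]$ be the multilinear extension of the majority of $k$ bits. For $a=(a_0,\ldots,a_k)\in[0,1]^{k+1}$ write $u_j=\Phi^{-1}(a_j)$ and $I_j=\Phi'(u_j)$, and define
\[
J(a)=\Pb\big(W\leq u_0,\text{ and }G_j\leq u_j\text{ for most }j\in[k]\big).
\]
This is an analogue of the function of two variables used in \cite{DMN,MN}. It is $1$-Lipschitz in each variable and smooth on the open cube, and
\begin{equation}\label{eq:boundary}
J(a)=a_0\Maj(a_1,\ldots,a_k)\quad\text{if }a_0\in\{0,1\}.
\end{equation}
Subscripts on $J$ denote partial derivatives.

\begin{lemma}\label{lem:hessian}
There are positive continuous functions $c_1,\ldots,c_k$ on $(0,1)^{k+1}$ such that
\[
I_0I_jJ_{0j}=c_j,\qquad I_j^2J_{jj}=-\rho c_j\quad(j\in[k]),\qquad I_0^2J_{00}=-\rho\sum_jc_j .
\]
\end{lemma}

\begin{proof}
Conditioning on $W=u_0$ gives $J_0=\Psi(u_1-\rho u_0,\ldots,u_k-\rho u_0)$, where $\Psi(v)$ is the probability that $G_j-\rho W\leq v_j$ for most $j$. The partial derivatives $\Psi_j$ are positive, because $(G_j-\rho W)_j$ has a positive density. Since $du_j/da_j=1/I_j$, the first and third identities hold with $c_j=I_0\Psi_j$.

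Similarly, $J_j$ is the probability, given $G_j=u_j$, that $W\leq u_0$ and that $G_l\leq u_l$ for exactly half of the $l\neq j$. The variables $W-\rho G_j$ and $G_l$, $l\neq j$, are jointly independent of $G_j$. So $J_j$ depends on $(u_0,u_j)$ only through $u_0-\rho u_j$, and $I_jJ_{jj}=-\rho I_0J_{0j}$.
\end{proof}

We first consider a single voter with an admissible ballot space. For $\varphi_0\in L_0(\nu)$ and $\varphi_1,\ldots,\varphi_k\in L_0(\mu)$ put
\[
D_j=\rho\|\varphi_0\|^2+\rho\|\varphi_j\|^2-2\langle\varphi_0,T\varphi_j\rangle,\qquad D=\sum_{j\in[k]}D_j .
\]
Completing squares and using $\|T\|\leq\rho$, we see that $D_j/\rho$ is at least each of the nonnegative numbers
\begin{equation}\label{eq:deficit}
(\|\varphi_0\|-\|\varphi_j\|)^2,\qquad\|\varphi_j-\rho^{-1}T^*\varphi_0\|^2,\qquad\|\varphi_j\|^2-\rho^{-2}\|T\varphi_j\|^2 .
\end{equation}

\begin{lemma}\label{lem:step}
There is a positive continuous function $c$ on $(0,1)^{k+1}$, depending only on $k$ and $\rho$, and for each $\eta\in(0,1/2)$ there is $C=C(k,\rho,\lambda,\eta)\geq1$, such that the following holds. Let $\Delta_0=I_0\varphi_0(M)$ and $\Delta_j=I_j\varphi_j(X^j)$ for $j\in[k]$. If $a$ and all values of $a+\Delta$ lie in $[\eta,1-\eta]^{k+1}$, then
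\[
\E J(a+\Delta)\leq J(a)-c(a)D+C\delta^3,\qquad\text{where }\delta=\max_{j\in[k]}\|\Delta_j\|_\infty .
\]
\end{lemma}

\begin{proof}
Let $\delta_0=\|\Delta_0\|_\infty$, and let $K\geq1$ be a large constant depending on $k,\rho,\lambda,\eta$. Implied constants may depend on the same parameters, but not on $K$.

Suppose that $\delta_0\leq K\delta$. All $\Delta_j$ have mean zero, and $\E[\Delta_j\Delta_l]=0$ for distinct $j,l\in[k]$. So Taylor's formula and Lemma~\ref{lem:hessian} give
\[
\E J(a+\Delta)=J(a)-\tfrac12\sum_jc_j(a)D_j+O(K^3\delta^3).
\]

Suppose now that $\delta_0>K\delta$. Since $J_{00}<0$, there is a positive continuous function $c'$, depending only on $k$ and $\rho$, such that
\[
J(b,a_1,\ldots,a_k)\leq J(a)+J_0(a)(b-a_0)-c'(a)(b-a_0)^2\quad\text{for all }b\in[0,1].
\]
Furthermore,
\[
J(a+\Delta)=J(a_0+\Delta_0,a_1,\ldots,a_k)+\sum_{j\in[k]}J_j(a)\Delta_j+O(\delta_0\delta).
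\]
We have $\delta_0\delta\leq\delta_0^2/K$ and $\delta_0^2\leq\lambda^{-k}I_0^2\|\varphi_0\|^2$. For $K$ large it follows that
\[
\E J(a+\Delta)\leq J(a)-\tfrac12c'(a)I_0^2\|\varphi_0\|^2 .
\]
For $K$ large we also have $\|\varphi_j\|\leq\delta/I_j\leq\|\varphi_0\|$, and so $D\leq4k\|\varphi_0\|^2$. In both cases we may take for $c$ the minimum of $c'I_0^2/(8k)$ and the $c_j/2$.
\end{proof}

The error term does not involve $\Delta_0$. This is why $h_0$ need not be fair in the next result, where we return to $n$ voters.

\begin{prop}\label{prop:core}
For each $\varepsilon>0$ there is $\tau=\tau(k,\rho,\lambda,\varepsilon)>0$ such that the following holds. Suppose that all ballot spaces are admissible. Let $h_1,\ldots,h_k$ be $\tau$-fair decisions, let $h_0$ be any decision, and put $\alpha_0=\E h_0(M)$ and $\alpha_j=\E h_j(X^j)$. Then
\[
\Gamma:=\E\big[h_0(M)\Maj(h_1(X^1),\ldots,h_k(X^k))\big]\leq J(\alpha_0,\ldots,\alpha_k)+\varepsilon .
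\]
\end{prop}

\begin{proof}
Let $0<\sigma<1$, $0<\eta<1/2$ and $r=(1-\lambda^{k-1})^{1/2}$. As in \cite{Mossel}, we first replace each $h_j$, $j\in[k]$, by $U_\sigma^2h_j$, one at a time. By multilinearity, the change in $\Gamma$ is the mean of $(h_j-U_\sigma^2h_j)(X^j)$ times a function of $M$ and the other profiles that is bounded by $1$. By Lemma~\ref{lem:corr}$(ii)$ and Proposition~\ref{prop:tensor}, its absolute value is at most
\[
\|U_r(h_j-U_\sigma^2h_j)\|\leq\max_{l\geq0}r^l(1-\sigma^{2l})\leq\frac{1-\sigma^2}{1-r}.
\]

Next we reveal the voters one by one. Set
\[
a_0(n)=\eta+(1-2\eta)h_0(M),\qquad a_j(n)=\eta+(1-2\eta)U_\sigma^2h_j(X^j),
\]
and let $a(i)$ be the conditional expectation of $a(n)$ given all ballots of voters $1,\ldots,i$. Given the ballots of the earlier voters, the increment $a(i)-a(i-1)$ has the form required in Lemma~\ref{lem:step}. Denote the corresponding data by $\varphi_{j,i}$, $D(i)$ and $\delta(i)$. Summing over $i$, we obtain
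\[
\E J(a(n))+\E\sum_ic(a(i-1))D(i)\leq J(a(0))+C\,\E\sum_i\delta(i)^3 .
\]

Let $h_{j,i}$ be the sum of the components $(h_j)_S$ with $\max S=i$. For $j\in[k]$ we have $a_j(i)-a_j(i-1)=(1-2\eta)U_\sigma^2h_{j,i}(X^j)$. Take $q$ from Proposition~\ref{prop:hyper}. Since $\delta(i)\leq1$ and the spaces are $\lambda$-bounded,
\[
\E\,\delta(i)^3\leq\lambda^{-1}\sum_j\|U_\sigma^2h_{j,i}\|_q^q\leq\lambda^{-1}\sum_j\|U_\sigma h_{j,i}\|_2^q .
\]
For each $j$, the numbers $\|U_\sigma h_{j,i}\|_2^2$ have sum at most $1$, and each of them is at most $\tau\max_l l\sigma^{2l}\leq\tau/(1-\sigma)$. Hence
\begin{equation}\label{eq:third}
\E\sum_i\delta(i)^3\leq\beta:=\frac k\lambda\Big(\frac{\tau}{1-\sigma}\Big)^{(q-2)/2}.
\end{equation}
Together with \eqref{eq:boundary} and the Lipschitz property of $J$, these estimates give
\begin{multline}\label{eq:core}
\Gamma+\E\sum_ic(a(i-1))D(i)\\
\leq J(\alpha_0,\ldots,\alpha_k)+\frac{k(1-\sigma^2)}{1-r}+2(k+1)\eta+C\beta .
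\end{multline}
It remains to choose $\sigma$ close to $1$, then $\eta$ small, and then $\tau$ small.
\end{proof}

An additive error cannot be summed over the walls of an arbitrary $\alg{B}$, since there may be many walls with an unlikely side. These are handled by the next lemma, which needs no fairness. For rules $f,g$ into $\alg{B}$ and a halfspace $H$, let $\mathrm{err}(H)$ be the probability that exactly one of $g(M)$ and $F$ lies in $H$.

\begin{lemma}\label{lem:rare}
There is $\gamma=\gamma(k,\lambda)>0$ such that, on $\lambda$-bounded ballot spaces,
\[
\mathrm{err}(H)\geq t\,(1-2^{k+1}t^\gamma),\qquad\text{where }t=\Pb(F\in H).
\]
\end{lemma}

\begin{proof}
Let $h=\one_H\circ f$ and $h_0=\one_H\circ g$. We may assume that $\E h_0(M)\leq2t$, since otherwise $\mathrm{err}(H)>t$. Put $l=(k+1)/2$ and $Y=h(X^1)\cdots h(X^l)$, so that $\|Y\|^2\leq t$. Use Lemma~\ref{lem:corr}$(iii)$ and Proposition~\ref{prop:tensor} with $r=\sqrt{l/k}$, and take $q$ from Proposition~\ref{prop:hyper} for $r$ and $\lambda^k$. This gives
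\[
\Pb(g(M)\in H,\ F\in H)\leq\binom kl\E[h_0(M)Y]\leq2^k\|U_rh_0\|\,\|Y\|\leq2^k(2t)^{1-1/q}t^{1/2}.
\]
So we may take $\gamma=1/2-1/q$.
\end{proof}

We can now prove the lower bound. The case $g=f$ concerns median preservation, but the bound holds for every way of predicting $F$ from the voters' medians.

\begin{thm}\label{thm:main}
For each $\varepsilon>0$ there is $\tau=\tau(k,\rho,\lambda,\varepsilon)>0$ with the following property. Suppose that all ballot spaces are $\lambda$-bounded and have median correlation at most $\rho$. Let $f$ and $g$ be rules into any finite median algebra $\alg{B}$, with $f$ being $\tau$-fair.
\begin{itemize}
\item[$(i)$] If $H$ is a halfspace with $\alpha=\Pb(f(X^1)\in H)\leq1/2$, then
\[
\mathrm{err}(H)\geq e(\alpha)-\varepsilon\quad\text{and}\quad\mathrm{err}(H)\geq(2\kappa(\rho)-\varepsilon)\,t(\alpha).
\]
In particular, $\Pb(g(M)\neq F)\geq\kappa(\rho)-\varepsilon$ if $\alpha=1/2$ for some $H$.
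\item[$(ii)$] For all choices of the wall lengths,
\[
\E\,d(g(M),F)\geq(2\kappa(\rho)-\varepsilon)\min_{b\in B}\E\,d(b,F).
\]
\end{itemize}
\end{thm}

\begin{proof}
$(i)$: As $2\kappa<1$, Lemma~\ref{lem:rare} provides $\alpha_*\in(0,1/2)$ such that $\mathrm{err}(H)\geq2\kappa t(\alpha)$ whenever $\alpha\leq\alpha_*$. Apply Proposition~\ref{prop:core} with $\varepsilon'=\varepsilon t(\alpha_*)/2$, $h_0=\one_H\circ g$ and $h_j=\one_H\circ f$. We have
\begin{equation}\label{eq:err}
\mathrm{err}(H)=\alpha_0+t(\alpha)-2\Gamma,\qquad\alpha_0+t(\alpha)-2J(\alpha_0,\alpha,\ldots,\alpha)\geq e(\alpha),
\end{equation}
where the inequality is Lemma~\ref{lem:gauss}$(i)$. Thus $\mathrm{err}(H)\geq e(\alpha)-\varepsilon t(\alpha_*)$. This gives the first bound and, by Lemma~\ref{lem:gauss}$(ii)$, the second one for $\alpha\geq\alpha_*$.

$(ii)$: The halfspaces that contain $F$ with probability greater than $1/2$ intersect pairwise, so they have a common element $b$. Each wall separates $b$ from $F$ with probability $t(\alpha)$, where $\alpha\leq1/2$ belongs to its less likely side. Multiply the second bound in $(i)$ by the length of the wall, and sum over the walls.
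\end{proof}

The constant cannot be improved for any ballot space, even if $g=f$.

\begin{thm}\label{thm:sharp}
Let all voters have the ballot space $(\alg{A},\mu)$, let $\rho=\rho(\alg{A},\mu)$, and let $|B|\geq2$. There are anonymous two-valued rules $f_n\colon A^n\to B$, each value having probability tending to $1/2$, such that
\[
\Pb(f_n(M)\neq F)\to\kappa(\rho)\quad\text{and}\quad\frac{\E\,d(f_n(M),F)}{\min_b\E\,d(b,F)}\to2\kappa(\rho).
\]
\end{thm}

\begin{proof}
It suffices to obtain the first limit for $B=\{0,1\}$. Let $\varphi$ be a principal score of norm $1$, let $\psi=T\varphi/\rho$, and extend both by $0$ to $A$. By the central limit theorem,
\[
n^{-1/2}\Big(\sum_i\psi(M_i),\sum_i\varphi(X^1_i),\ldots,\sum_i\varphi(X^k_i)\Big)
\]
converges in law to $(W,G_1,\ldots,G_k)$.

Suppose that $\nu\neq\mu$. Let $f_n(x)$ be the indicator of $\sum_i\varphi(x_i)>0$ if the empirical distribution of $x$ is closer to $\mu$ than to $\nu$, and the indicator of $\sum_i\psi(x_i)>0$ otherwise. With probability tending to $1$, the first clause applies to each $X^j$ and the second to $M$. This gives the result.

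Suppose that $\nu=\mu$. It is enough to find $\varphi$ with $\psi=\varphi$. We show that $\mu$ is uniform on a cube; for $k=3$ this is in \cite{BT}. Restrict the functions $2\cdot\one_H-1$ to the support of $\mu$, and list the nonconstant ones, once each up to sign, as $\chi_1,\ldots,\chi_p$. Write the majority of $k$ signs as $\sum_{R\subseteq[k]}b_R\prod_{j\in R}z_j$. Here $b_\emptyset=0$, $\sum b_R^2=1$, all $|b_R|<1$, and $b_R\neq0$ for some $|R|>1$.

Suppose that $S$ is a minimal nonempty set with $\theta=\E\prod_{l\in S}\chi_l\neq0$. Computing this mean under $\nu$ and using minimality, we get
\[
\theta=\sum_Rb_R^{|S|}\theta^{|R|}.
\]
If $|S|\geq3$, the right-hand side has absolute value less than $|\theta|$. The same holds if $|S|=2$, because then $|\theta|<1$. If $|S|=1$, the equation says that $t(\alpha)=\alpha$ for some $\alpha\notin\{0,1/2,1\}$, which is false. So there is no such $S$, and the $\chi_l$ are independent unbiased signs. They separate the points of the support, so their nonempty products form a basis of $L_0(\mu)$. The operator $T$ multiplies $\prod_{l\in S}\chi_l$ by $b_{\{1\}}^{|S|}$, and $0<b_{\{1\}}<1$. Thus $\varphi=\chi_1$ will do.
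\end{proof}

\section{Optimal rules}\label{sec:opt}

In this section all voters have a fixed ballot space $(\alg{A},\mu)$, and $\rho=\rho(\alg{A},\mu)$. We consider sequences of rules on $A^n$, where $n\to\infty$ through any infinite set, and we usually omit the index $n$. A sequence is \emph{fair} if its terms are $\tau_n$-fair with $\tau_n\to0$. A \emph{scoring decision} is a sequence of the form
\[
x\mapsto\one\Big[\sum_i\omega_i(x_i)>0\Big],
\]
where the $\omega_i$ are principal scores with $\sum_i\|\omega_i\|^2=1$ and $\max_i\|\omega_i\|\to0$. Two sequences are \emph{equivalent} if they agree at $X^1$ with probability tending to $1$.

For the noise stability of two correlated inputs, near-optimizers are described in \cite{Eldan,MN}. The proof below follows \cite{Eldan} in tracking $\Phi^{-1}$ of a martingale. Its main point is that near equality makes the normalized increments along $X^1$ almost equal to those along $X^2$. As these profiles are independent, the increments cannot depend much on either of them.

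\begin{thm}\label{thm:rigid}
Let $h$ be a fair sequence of decisions with $\E h(X^1)\to1/2$. Then the following assertions are equivalent.
\begin{itemize}
\item[$(i)$] For some decisions $h_0$, $\Pb\big(h_0(M)\neq\Maj(h(X^1),\ldots,h(X^k))\big)\to\kappa(\rho)$.
\item[$(ii)$] The sequence $h$ is equivalent to a scoring decision.
\end{itemize}
If each $h$ is invariant under a transitive group of permutations of the voters, then one can take $\omega_1=\cdots=\omega_n$ in $(ii)$.
\end{thm}

\begin{proof}
$(ii)\implies(i)$: Take $h_0(x)=\one[\sum_iT\omega_i(x_i)>0]$ and apply the central limit theorem.

$(i)\implies(ii)$: We use the notation of the proof of Proposition~\ref{prop:core}, with $h_1=\cdots=h_k=h$. Let $\sigma\to1$ and $\eta\to0$ so slowly that $C\beta\to0$. By \eqref{eq:third}, \eqref{eq:core} and \eqref{eq:err},
\begin{equation}\label{eq:small}
\E\sum_ic(a(i-1))D(i)\to0\quad\text{and}\quad\E\sum_i\delta(i)^3\to0 .
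\end{equation}
Put $u_j(i)=\Phi^{-1}(a_j(i))$. Then $u_j(0)\to0$ for $j\in[k]$. Also $|\alpha_0-1/2|\leq\kappa+o(1)$ and $\kappa<1/2$, so for large $n$ all $|u_j(0)|$ are bounded by a constant $R_0$.

Below, limits of random variables are in probability. We use Doob's inequality in the following form. If a martingale $Z$ starts at $0$ and $Q$ is the sum of the conditional variances of its increments, then
\begin{equation}\label{eq:doob}
\Pb(\max_i|Z_i|>x)\leq y/x^2+\Pb(Q>y)\quad\text{for all }x,y>0 .
\end{equation}

Fix $L\geq1$. Put $v_i=\|\varphi_{2,i}\|^2$ and $s_i=v_1+\cdots+v_i$, and let $N$ be the largest $i\in\{0,\ldots,n\}$ with $s_i\leq L$. Let $\Pi$ be the orthogonal projection onto the principal scores, and set
\[
\omega_i=\exp(-s_i/2)\,\Pi\varphi_{2,i}\ \ (i\leq N),\qquad\omega_i=0\ \ (i>N),\qquad S=\sum_i\omega_i(X^1_i).
\]
Note that $\omega_i$ and the event $i\leq N$ depend only on $X^2_1,\ldots,X^2_{i-1}$.

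\begin{claim}\label{claim:linear}
We have $\max_i\|\omega_i\|\to0$, $\sum_i\|\omega_i\|^2\to1-\exp(-L)$, and
\[
u_1(N)-\exp(L/2)\,S\to0 .
\]
\end{claim}

To prove the claim, fix $R>\exp(L/2)(R_0+1)$, and let $\zeta$ be the first $i$ with $\max_j|u_j(i)|>R$. For large $n$ we have $1\leq\zeta\leq n$, because $a_0(n)\in\{\eta,1-\eta\}$. For $i\leq\zeta$ the point $a(i-1)$ lies in a fixed compact subset of the open cube. So \eqref{eq:small} gives $\sum_{i\leq\zeta}D(i)\to0$ and $\max_{i\leq\zeta}v_i\to0$. By \eqref{eq:deficit}, for $0\leq j\leq k$,
\begin{equation}\label{eq:close}
\sum_{i\leq\zeta}\Big((\|\varphi_{j,i}\|-\sqrt{v_i})^2+\|\varphi_{1,i}-\varphi_{2,i}\|^2+\|\varphi_{2,i}-\Pi\varphi_{2,i}\|^2\Big)\to0 .
\end{equation}
For the last term we used that $T^*T$ is a fixed operator on a space of finite dimension, so that its top eigenvalue is isolated. Let $N'=\min(N,\zeta)$. Equivalence of norms and the Cauchy--Schwarz inequality now give
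\begin{equation}\label{eq:clock}
\max_{i\leq\zeta}\|\varphi_{j,i}\|_\infty\to0,\qquad\sum_{i\leq N'}\big|\|\varphi_{j,i}\|^2-v_i\big|\to0 .
\end{equation}

Let $\xi_{j,i}$ be the value of $\varphi_{j,i}$ at $X^j_i$ (at $M_i$ if $j=0$), and put $y_j(i)=\exp(-s_i/2)u_j(i)$. The first two derivatives of $\Phi^{-1}$ at $a_j$ are $1/I_j$ and $u_j/I_j^2$. So, with probability tending to $1$, we have for all $i\leq N'$
\begin{multline*}
y_j(i)-y_j(i-1)\\
=\exp(-s_i/2)\Big(\xi_{j,i}+\tfrac12u_j(i-1)(\xi_{j,i}^2-v_i)+O_R(|\xi_{j,i}|^3+v_i^2)\Big).
\end{multline*}
By \eqref{eq:clock} and $s_{N'}\leq L$, the sum of the remainders tends to $0$, and $v_i$ may be replaced by $\|\varphi_{j,i}\|^2$ in the middle terms. These terms then become martingale increments whose conditional variances have sum tending to $0$. Hence, by \eqref{eq:doob},
\begin{equation}\label{eq:ito}
\max_{i\leq N'}\Big|y_j(i)-u_j(0)-\sum_{l\leq i}\exp(-s_l/2)\,\xi_{j,l}\Big|\to0 .
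\end{equation}
The martingale in \eqref{eq:ito} has $Q\leq L+o(1)$. If $\zeta\leq N$, then $|y_j(\zeta)|>R\exp(-L/2)$ for some $j$. Therefore
\[
\limsup_n\Pb(\zeta\leq N)\leq\frac{(k+1)(L+1)}{(R\exp(-L/2)-R_0-1)^2}.
\]
If $\zeta>N$, then $N<n$ and $L-s_N\leq v_{N+1}\leq\max_{i\leq\zeta}v_i$. Since $R$ is arbitrary, we conclude that $s_N\to L$, and that \eqref{eq:close}--\eqref{eq:ito} hold with $N$ in place of $\zeta$ and $N'$. The first two limits in the claim follow, the second by comparison with $\int_0^L\exp(-s)\,ds$. By \eqref{eq:close} and \eqref{eq:doob} we may replace $\xi_{1,l}$ by $\Pi\varphi_{2,l}(X^1_l)$ in \eqref{eq:ito}, which gives the third. This proves the claim.

Given $X^2$, the terms of $S$ are independent. So $S$ converges in law to a centred normal variable of variance $1-\exp(-L)$. With $\chi=\one[S>0]$, the claim yields
\[
\E|a_1(N)-\chi|\to\varepsilon_L:=\E\,\Phi\big(-\sqrt{\exp(L)-1}\,|G_1|\big).
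\]
Now $N$ is a stopping time, $\chi$ is known at time $N$, and $|b-\chi|$ is affine in $b\in[0,1]$. Thus $\E|a_1(n)-\chi|=\E|a_1(N)-\chi|$. Put $h'=U_\sigma^2h$. By Markov's inequality, for large $n$ we can fix a value of $X^2$ such that
\[
\|h'-\chi\|_1\leq3\varepsilon_L,\qquad\sum_i\|\omega_i\|^2\geq1/2,\qquad\max_i\|\omega_i\|\leq1/L .
\]
Since $(1-b)^2\leq1-b^2$ on $[0,1]$, the Hoeffding decomposition gives
\[
\|h-h'\|^2\leq\|h\|^2-\|h'\|^2=\E[h'(1-h')]\leq\|h'-\chi\|_1 .
\]
So $\|h-\chi\|_1\leq3\varepsilon_L+\sqrt{3\varepsilon_L}$. As $\varepsilon_L\to0$ when $L\to\infty$, we obtain $(ii)$ by letting $L$ grow slowly with $n$ and normalizing $S$.

Finally, suppose that each $h$ is invariant under a transitive group. For any choice of elements $\pi$ of these groups, $S$ and $S\circ\pi$ have the same sign with probability tending to $1$. By the bivariate central limit theorem, applied along subsequences, their correlation tends to $1$. Hence $\max_\pi\|S-S\circ\pi\|\to0$, and we may replace $S$ by its normalized average over the group.
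\end{proof}

Now fix $\alg{B}$, with $|B|\geq2$, and its wall lengths. Call a fair sequence of rules $f\colon A^n\to B$ \emph{optimal} if $\min_b\E\,d(b,F)>0$ and there are rules $g$ with
\[
\frac{\E\,d(g(M),F)}{\min_b\E\,d(b,F)}\to2\kappa(\rho).
\]

\begin{prop}\label{prop:walls}
Let $f$ be optimal, and pass to a subsequence along which $\Pb(f(X^1)\in H)$ converges for every halfspace $H$. Then each $\one_H\circ f$ is equivalent to a constant or to a scoring decision, and the second case occurs.
\end{prop}

\begin{proof}
Represent each wall by its less likely side $H$, and let $\alpha=\Pb(f(X^1)\in H)$. The ratio above is the quotient of the length-weighted sums of $\mathrm{err}(H)$ and of $t(\alpha)$. If $\alpha\to0$ for all walls, then by Lemma~\ref{lem:rare} its lower limit is at least $1>2\kappa$. So this does not happen.

By Theorem~\ref{thm:main}, each wall satisfies $\mathrm{err}(H)-2\kappa t(\alpha)\geq-o(1)$. The weighted sum of these differences tends to $0$, so each of them does. As $\mathrm{err}(H)\geq e(\alpha)-o(1)$, Lemma~\ref{lem:gauss}$(ii)$ shows that $\alpha$ tends to $0$ or to $1/2$. In the second case $\mathrm{err}(H)\to\kappa$, and Theorem~\ref{thm:rigid} applies to both sides of the wall.
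\end{proof}

\begin{thm}\label{thm:outcomes}
The following assertions are equivalent.
\begin{itemize}
\item[$(i)$] $\alg{B}$ is a tree.
\item[$(ii)$] Every optimal sequence of rules into $\alg{B}$ is equivalent to a choice between two outcomes $b_n,b_n'$ made by a single scoring decision.
\end{itemize}
\end{thm}

\begin{proof}
$(i)\implies(ii)$: It suffices to argue along subsequences as in Proposition~\ref{prop:walls}. Consider two walls whose sides have limiting probability $1/2$. They have disjoint sides $H$ and $H'$, so $f(X^1)$ lies in exactly one of $H$ and $H'$ with probability tending to $1$. Thus one scoring decision determines the side of every wall, and hence the outcome, with probability tending to $1$.

$(ii)\implies(i)$: If $\alg{B}$ is not a tree, take a subalgebra $\{0,1\}^2$. Divide the voters into two nearly equal groups, and let each group choose one coordinate by the rule of Theorem~\ref{thm:sharp}. Every wall of $\alg{B}$ that cuts the square does so along a coordinate. So this sequence is fair and optimal. It takes four values, each with probability tending to $1/4$, and $(ii)$ fails.
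\end{proof}

\section{Concluding remarks}\label{sec:final}

We have reduced the cost of fairness to the numbers $\rho(\alg{A},\mu)$ and $\kappa(\rho)$. The first is a singular value of a finite matrix. Let us evaluate the second for $k=3$. Inclusion and exclusion gives
\[
\kappa(\rho)=6\,\Pb(W>0,\ G_1,G_2<0)-4\,\Pb(W>0,\ G_1,G_2,G_3<0).
\]
The first probability is $\frac18-\frac1{2\pi}\arcsin\rho$. At $\rho=1/2$ the variables $W,-G_1,-G_2,-G_3$ have the Gram matrix of the normalized simple roots of $D_4$. The second probability is then that of a Weyl chamber, namely $1/192$. As $\rho\to1/\sqrt3$ it tends to $0$. Hence
\[
\kappa(1/2)=\frac{11}{48},\qquad\kappa_*:=\lim_{\rho\to1/\sqrt3}\kappa(\rho)=\frac34-\frac3\pi\arcsin\frac1{\sqrt3}\approx0.162 .
\]
Plackett's formula for the derivative of an orthant probability \cite{Plackett} gives
\[
\kappa'(\rho)=-\frac{3}{\pi^2\sqrt{1-\rho^2}}\,\arccos\frac{-\rho^2}{1-2\rho^2}.
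\]
So $\kappa$ is decreasing. On $[1/2,\sqrt7/5]$, an interval of length less than $0.03$, we have $|\kappa'|<0.9$. Therefore $\kappa(\sqrt7/5)>11/48-0.027>1/5$. Together with Sections~\ref{sec:trees}--\ref{sec:opt}, this yields the following form of the impossibility theorem.

\begin{cor}\label{cor:numbers}
Let $k=3$, and let all voters have a fixed ballot space $(\alg{A},\mu)$. Consider fair sequences of rules into finite median algebras such that the probability of some halfspace tends to $1/2$. Among them, the least value of $\liminf\Pb(f(M)\neq F)$ is $\kappa(\rho(\alg{A},\mu))$. This value
\begin{itemize}
\item[$(i)$] always exceeds $\kappa_*$, and $\kappa_*$ is its infimum over all ballot spaces;
\item[$(ii)$] exceeds $1/5$ if $\alg{A}$ is a tree;
\item[$(iii)$] equals $11/48$ for two equally likely ballots. In this case every anonymous sequence of decisions in the class whose failure probability tends to $11/48$ is equivalent to one whose terms are the majority rule or its negation.
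\end{itemize}
\end{cor}

\begin{rem}
The median voter is not always the best at preserving medians. Take a long uniformly distributed chain with an even number of elements. The decision ``the median ballot is above the midpoint'' is a majority vote, and it fails with limiting probability $11/48\approx0.229$. By Remark~\ref{rem:examples}(b), the decision ``the mean ballot is above the midpoint'' fails with limiting probability close to $\kappa(2/\sqrt{15})\approx0.217$.
\end{rem}

We can also identify the constant of Theorem~\ref{thm:CFMMS} for every majority function.

\begin{cor}
Let $g$ be the majority of $k$ bits, and let $\rho_k=2^{1-k}\binom{k-1}{(k-1)/2}$. The least value of $s_g$ in Theorem~\ref{thm:CFMMS} is $1-\kappa(\rho_k)$. For $k=3$ it is $37/48$.
\end{cor}

\begin{proof}
The median correlation of a uniform bit is $\rho_k$. For odd $n$, the majority of $n$ bits has all Fourier coefficients $O(n^{-1/2})$, and it commutes with $g$ with probability tending to $1-\kappa(\rho_k)$. So no smaller value is possible.

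For the converse we use Jones' regularity lemma \cite[Theorem~2.9]{CFMMS}. For all $l,\tau',\varepsilon'$ it provides $K$ such that every Boolean function $f$ has a set of at most $K$ variables with the following property. With probability at least $1-\varepsilon'$, fixing these variables at random leaves a function $h$ with $\sum_{S\ni i,\,|S|\leq l}\|h_S\|^2\leq\tau'$ for all $i$. Such an $h$ is $(\tau'+1/l)$-fair. Choose $l$ and $\tau'$ so that Proposition~\ref{prop:core} applies with error $\varepsilon'$.

Suppose that all Fourier coefficients of $f$ are smaller than $\delta$ in absolute value. Then all these restrictions have mean within $2^K\delta$ of $1/2$. Condition on the $k$ ballots of each fixed voter. By Proposition~\ref{prop:core}, the Lipschitz property of $J$ and Lemma~\ref{lem:gauss}$(i)$,
\[
\Pb(f(M)\neq F)\geq\kappa(\rho_k)-(k+2)\varepsilon'-3k2^K\delta .
\]
This exceeds $\kappa(\rho_k)-\varepsilon$ if $\varepsilon'$ and then $\delta$ are small enough.
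\end{proof}

Two questions remain. First, Section~\ref{sec:trees} only places the supremum of $\rho^2$ over trees between $4/15$ and $7/25$.

\begin{problem}
Determine this supremum, and its analogue for $k>3$.
\end{problem}

Second, our fairness threshold $\tau$ depends on $\lambda$. Thus the results do not cover continuous ballots, or ballot spaces that grow quickly with the electorate.

\begin{problem}
Find the least limiting failure probability of balanced anonymous decisions when the ballots are uniformly distributed on $[0,1]$.
\end{problem}

\end{document}
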